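# Sharp Feature and Sample Bounds for Intercept-Free, Large-Margin Gaussian SVM with Learned Kernel Weights in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel-penalized support vector machine (SVM) learns one weight for each of $p$ features inside a Gaussian kernel. We determine the cost of this freedom, assuming only that some unknown weights separate the classes with margin $1/B$ and without an intercept. No sparsity, boundedness or independence is required. We prove that $O(B^2\log B\log(1/\varepsilon))$ original features suffice for error $\varepsilon\le 1/10$ in each class, and that this order is necessary for large $B$ and $p$. For large $B$, the worst-case sample complexity at constant error has exact order $B^2\log B\log p$ when $\log p\ge B^2\log B$. It is determined within a factor $O(\log^2B)$ whenever $p\ge B^3$. The earlier distribution-free bound is linear in $p$. A logarithmic bound also holds for products of nonnegative normalized kernels chosen from a finite list. Among nonconstant radial kernels valid in every dimension, only the Gaussian behaves in this way. Every other one needs order $p$ features and observations at some fixed margin, and so does the Gaussian with an intercept. The results are statistical, and no efficient search for the weights is claimed.

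**Keywords:** conformal transformation; feature selection; kernel weights; margin; product kernel; sample complexity; support vector machine

## 1. Introduction

A classifier for high-dimensional data should predict well from few observations and use few features. For the nonlinear SVM, a common way to pursue both goals is to attach a weight to each feature inside the kernel and to learn the weights with the classifier [1,2]. A penalty on the weights gives the kernel-penalized SVM [3]. More general products of kernels have been learned in the same way [4].

Liu, Zhao and He [5] combined this method with the conformal transformation of Amari and Wu [6] to accommodate imbalanced classes. Their theory concerns a local minimizer under a sparse model. They suggested, from simulations, that the method may remain effective in ultra-high dimensions, and they left the choice of the primary kernel open. Both points depend on a basic question: how many features and observations does a large-margin classifier need when its kernel weights are unknown?

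For a fixed kernel and margin $1/B$, about $B^2$ observations are needed; see, e.g., [7]. For unrestricted Gaussian weights, the best distribution-free bound known to us is $\tilde O(p+B^2)$, due to Srebro and Ben-David [8]. It gives no information when $p$ exceeds the sample size. Bounds logarithmic in the number of base kernels are known for sums of kernels [9], but the weighted Gaussian kernel is a product. For feature selection, Paul, Magdon-Ismail and Drineas [10] preserve the margin of a linear SVM on its support vectors, using a number of features proportional to the number of those vectors. Ruan, Liu and Jordan [11] prove population-level recovery results for weighted kernel ridge regression under independence assumptions.

In this paper, we answer the question for classes that are separable with margin $1/B$ and without an intercept. The contribution is three-fold, with the first two lower bounds holding for $B$ above an absolute constant.

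Firstly, for large $p$, the worst-case number of features needed for error $\varepsilon\le1/10$ has exact order
$$B^2\log B\,\log(1/\varepsilon).$$
The upper bound holds for every $p$, for dense weights and for unbounded data. Thus a Gaussian margin already implies the existence of an accurate sparse classifier.

Secondly, the sample complexity has exact order $B^2\log B\log p$ when $\log p\ge B^2\log B$. For every $p$ it is $O(B^2\log^3B\log(pB))$. The latter bound extends to products of nonnegative normalized kernels that are monotone in their weights. The upper bounds apply to each class separately, whatever the imbalance.

Thirdly, no other nonconstant radial kernel valid in all dimensions has these properties. An intercept, which the classifier in [5] includes, also raises the worst-case cost from $\log p$ to $p$.

Section 2 gives the framework, and Section 3 presents the method and the theorems. Section 4 describes extremal examples. Section 5 concludes, and the proofs are collected in Appendix A.

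## 2. Notation and Framework

Throughout, $p\ge2$, $B\ge2$ and $L=\log B$. Logarithms are natural, and $c,C,B_0$ denote positive absolute constants. Let $\mathcal G_p$ be the family of kernels
$$K_w(x,z)=\exp\Big(-\tfrac12\sum_{j=1}^pw_j^2(x_j-z_j)^2\Big),\qquad w\in[0,\infty)^p.\tag{1}$$
A kernel is *normalized* if $K(x,x)=1$. Its reproducing kernel Hilbert space is $H_K$.

### 2.1. Margin with an Unknown Kernel

A set $A$ of labelled points $(x,y)$, $y=\pm1$, is *$B$-separable* by a family $\mathcal K$ if there are $K\in\mathcal K$ and $f\in H_K$ with
$$\|f\|\le B,\qquad yf(x)\ge1\quad\text{for all }(x,y)\in A.\tag{2}$$
A pair of class distributions is $B$-separable if (2) holds almost surely. The *margin dimension* $d(\mathcal K,B)$ is the largest size of a set all of whose labellings are $B$-separable. The kernel may depend on the labelling. This dimension determines the sample complexity (Corollary 1).

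Data-adaptive kernels are covered. Suppose $\tilde K(x,z)=c(x)K(x,z)c(z)$ with $0<c(x)\le1$, as in [5]. Every element of $H_{\tilde K}$ has the form $c(\cdot)f$ and has the same norm as $f\in H_K$. If it satisfies (2), then so does $f$.

### 2.2. Short Kernel Expansions

The following lemma is the classical perceptron argument [12].

**Lemma 1.** *Suppose (2) holds for a normalized kernel $K$.*

*(a) There is $g=\sum_{s=1}^My_sK(x_s,\cdot)$, with $(x_s,y_s)\in A$, such that $M\le3B^2$, $\|g\|^2\le3M$ and $yg(x)\ge1$ on $A$.*

*(b) If any sum of this form with $M$ terms satisfies $\|g\|^2\le aM+M^2/(2B^2)$, then $M\le2aB^2$.*

## 3. Methodology and Main Results

### 3.1. The Gaussian Kernel as an Average of Conformal Kernels

After rescaling the coordinates we may take $w=(1,\dots,1)$, and we write $K$ for this kernel. On $\mathbb R^r$, put
$$k(x,z)=e^{-\|x-z\|^2/4},\qquad c_q(x)=\pi^{-r/4}e^{-\|x-q\|^2/2}.$$
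Since $K=k^2$ and $\int c_q(x)c_q(z)\,dq=k(x,z)$,
$$K(x,z)=\int c_q(x)\,k(x,z)\,c_q(z)\,dq.\tag{3}$$
Thus $K$ is an average of conformal transformations of a wider Gaussian kernel. Partitioning the variable $q$ splits a classifier into exactly orthogonal local pieces. This yields our main tool.

**Theorem 1.** *Let $g=\sum_{s=1}^My_sK(x_s,\cdot)$ with $y_s=\pm1$. Let $V$ be the linear span of the $x_s$, and put $\kappa=50\sqrt{\log 2M}$. There is a positive semidefinite operator $\Sigma$ on $V$ with*
$$\operatorname{tr}\Sigma\le C\big(\|g\|^2\log 2M+M\big)$$
*such that, for all $u,v\in V$,*
$$|\langle\nabla g(u),v\rangle|\le(v^T\Sigma v)^{1/2}+\kappa\,|g(u)|\,\|v\|.\tag{4}$$

In particular, all gradients along the decision boundary in $V$ lie in one ellipsoid of small trace, however widely the points $x_s$ are spread. The result is similar in spirit to the derivative bounds for normal mixtures of Jiang and Zhang [13], which we do not use.

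### 3.2. An Algorithm to Select Features

The input is a nonempty set $A$ and weights for which (2) holds. Rescale as above, and take $g$ from Lemma 1. Let $P$ be the orthogonal projection onto $V$. Extend $\Sigma$ by zero on $V^\perp$, and put
$$\Gamma=\Sigma+\kappa^2P,\qquad\tau=\operatorname{tr}\Gamma,\qquad m=\lceil10^4\tau\rceil\le CB^2L.$$

1. Draw $m$ coordinates $j_1,\dots,j_m$ independently with probabilities $q_j=\Gamma_{jj}/\tau$. Set $S_1=m^{-1}\sum_te_{j_t}e_{j_t}^T/q_{j_t}$, and let $S_2$ be an independent copy.
2. For a new point $x$, compute
$$x'=(PS_1P)^+PS_1x,\qquad\hat x=x'+PS_2(x-x'),\tag{5}$$
where $+$ denotes the pseudoinverse. If $V=\{0\}$, take $\hat x=0$.
3. With $\ell_s(x)=\langle x_s,\hat x\rangle-\|x_s\|^2/2$, output
$$h(x)=\operatorname{sign}\sum_{s=1}^My_s\Big\lfloor4M\exp\big(\ell_s(x)-\max_t\ell_t(x)\big)\Big\rfloor.\tag{6}$$

Rule (6) is a rounded version of $\operatorname{sign}g(\hat x)$ and reads at most $2m$ features. The first stage of (5) is sampled least squares [14], and the second adapts $\ell_2$ sampling of inner products [15]. The sampling distribution comes from Theorem 1.

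**Lemma 2.** *For each $(x,y)\in A$, we have $h(x)=y$ with probability at least $9/10$.*

### 3.3. The Number of Features

**Theorem 2.** *Let $0<\varepsilon\le1/10$.*

*(a) Every pair of class distributions that is $B$-separable by $\mathcal G_p$ admits a classifier with error at most $\varepsilon$ in each class that depends on at most $CB^2\log B\log(1/\varepsilon)$ coordinates.*

*(b) Let $B\ge B_0$ and $p\ge CB^2\log B\log(1/\varepsilon)$. For some such pair, every classifier with error at most $\varepsilon$ in each class depends on at least $cB^2\log B\log(1/\varepsilon)$ coordinates.*

### 3.4. The Number of Observations

**Theorem 3.** *For all $B,p\ge2$,*
$$d(\mathcal G_p,B)\le CB^2\log B\cdot\min\big\{\log p+B^2\log B,\ \log^2B\,\log(pB)\big\}.$$
*For $B\ge B_0$ and $p\ge B^3$,*
$$d(\mathcal G_p,B)\ge cB^2\log B\log p.$$
*Hence $d(\mathcal G_p,B)\asymp B^2\log B\log p$ when $B\ge B_0$ and $\log p\ge B^2\log B$.*

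Known results [16,17] convert the dimension into error rates. We make the usual measurability assumptions.

**Corollary 1.** *Let $2\le d=d(\mathcal K,B)<\infty$. Given $n_y$ independent observations from each class $y$, some learning rule has expected error at most $d/(n_y+1)$ in class $y$ for every $B$-separable pair. Given $n$ i.i.d. labelled observations, the minimax expected error over $B$-separable distributions has order $\min\{1,d/n\}$.*

The next statement allows overlapping classes. It applies to any fitted weights, including those at a local minimizer of a penalized objective.

**Corollary 2.** *Fix $B$ and $\delta\in(0,1)$. Draw $n_y\ge1$ independent observations from each of two arbitrary class distributions, and let $n=n_++n_-$. With probability at least $1-\delta$, the following holds simultaneously for all weights, all conformal factors in $(0,1]$, and all $f$ of norm at most $B$ for the resulting Gaussian kernel.*

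*Let $\hat e_y$ be the fraction of class-$y$ observations with $yf(x)<1$, and let $A$ consist of all observations with $yf(x)\ge1$. Take a majority vote of $T$ independent rules (6), where $T$ is the least odd integer exceeding $4\log 2n$. Redraw until the vote is correct on $A$; each attempt succeeds with probability at least $1/2$. Its error in class $y$ is at most*
$$\hat e_y+\sqrt{\hat e_y\Delta/n_y}+\Delta/n_y,$$
*where $\Delta=C\{B^2L(\log p+B^2\log(nB))\log n+\log(1/\delta)\}$.*

### 3.5. The Choice of the Primary Kernel

The logarithmic dependence on $p$ is a property of products.

**Theorem 4.** *Let all base kernels be normalized, nonnegative and positive semidefinite, on an arbitrary set.*

*(a) The family of all finite products from a list of $q$ base kernels, with repetitions allowed, has margin dimension at most $CB^2\log^3B\log(qB)$.*

*(b) Suppose $k_{j,w}(x,z)$ is nonincreasing in $w\ge0$ for all $j,x,z$. Then the family $\{\prod_{j=1}^pk_{j,w_j}\}$ has margin dimension at most $CB^2\log^3B\log(pB)$.*

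Part (b) covers products of one-dimensional Gaussian, Laplace, Matérn and triangular kernels.

**Remark 1.** *Nonnegativity cannot be omitted. Products of the kernels $x_jz_j$ on $\{\pm1\}^p$ represent every parity with norm one, so their margin dimension is at least $p$.*

By Schoenberg's theorem [18], the continuous normalized radial kernels valid in every dimension are $\psi(\|x-z\|^2)$, where $\psi(t)=\int e^{-st}\,d\mu(s)$ for a probability measure $\mu$ on $[0,\infty)$. Point masses give the Gaussian and constant kernels.

**Theorem 5.** *If $\mu$ is not a point mass, there is $B_\psi<\infty$ such that, for all $p$ and $B\ge B_\psi$, the family $\psi(\sum_jw_j^2(x_j-z_j)^2)$ has margin dimension at least $p$. Moreover, some $B$-separable pair requires $(1-\varepsilon)p$ features for error at most $\varepsilon<1$ in each class. Both conclusions hold for $\mathcal G_p$ with $B\ge6$ if an intercept is allowed in (2).*

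## 4. Extremal Examples

### 4.1. The Origin of the Factor log B

Split the coordinates into $N\ge3$ blocks, and let the $w_j^2$ sum to one in each block. Put $\rho=\sqrt{\log N}$. A *point of block $a$* has coordinates $\rho+\sigma_j$ in that block, with $\sigma_j=\pm1$, and zeros elsewhere. Its *score* is $t(x)=\sum_{j\in a}w_j^2\sigma_j$.

Let $z_a$ equal $\rho$ on block $a$ and zero elsewhere, and define
$$f=3\Big(\sum_{a=1}^NK_w(z_a,\cdot)-\frac{2N-1}{\sqrt N}K_w(0,\cdot)\Big).$$
We have $K_w(z_a,0)=N^{-1/2}$, and $K_w(z_a,z_b)=N^{-1}$ for $a\ne b$. Therefore
$$\|f\|^2=9(2N-1)(N-1)/N\le18N.$$
A point of block $a$ has weighted squared distance $1$ from $z_a$, $\rho^2+2\rho t+1$ from $0$, and $2\rho^2+2\rho t+1$ from every other $z_b$. Hence $f(x)=3e^{-1/2}(1-e^{-\rho t(x)})$, and
$$y\,t(x)\ge1/\rho\quad\Longrightarrow\quad yf(x)\ge1.\tag{7}$$
A function of squared norm $O(N)$ thus solves $N$ separate linear problems, each with margin $1/\sqrt{\log N}$. Each problem can require order $\log N$ features. This construction gives the lower bounds in Theorems 2 and 3.

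### 4.2. Overfitting without Selection

The selection step in Corollary 2 is needed. Let $Y$ be a uniform sign, let $I$ be independent and uniform on $\{1,\dots,p\}$, and put
$$X_0=Y,\qquad X_j=Y\Big(\frac1{2p}-\mathbf 1\{I=j\}\Big),\quad1\le j\le p.$$
This distribution is $2$-separable using $X_0$ alone.

Take a sample of size $n<p$ containing both classes, and let $U$ be the set of values of $I$ that did not occur. Give a large common weight to the features in $U$ and zero weight to the others. Each training class then collapses to one point. As the weight grows, the norm of the hard-margin SVM tends to $\sqrt2$, the infimum over all weights. Its prediction is $\operatorname{sign}\sum_{j\in U}X_j$, which is wrong whenever $I\in U$. Its test error is therefore at least $1-n/p$.

## 5. Concluding Remarks

For intercept-free classification with a fixed Gaussian margin, unknown kernel weights cost only a logarithm of the dimension in sample size. The number of features needed is bounded independently of the dimension. This gives a precise form of the ultra-high-dimensional behaviour suggested in [5], for a classifier that includes a selection step. Theorem 5 shows that the same guarantee is impossible with an intercept or with a non-Gaussian mixture in Schoenberg's class.

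The feature count is sharp in both the margin and the error. The sample complexity retains a gap of at most $O(\log^2B)$ when $p\ge B^3$ and $\log p<B^2\log B$. We do not address the computational cost of finding good weights. The selected features suffice for prediction, but they need not form a unique true support.

## Appendix A. Proof of Lemmas and Theorems

We use three standard counting facts.

- **F1.** Any $h\ge1$ polynomials of degree at most two in $v$ real variables have at most $(44h)^v$ sign vectors, with zero signs allowed. This follows from Warren's theorem; see [19].
- **F2.** If every labelling of $n$ points differs in at most $n/4$ places from one of $Q$ fixed labellings, then $n\le8\log Q$. This follows from Hoeffding's inequality.
- **F3.** If $n\le a+b\log n$ with $b\ge1$, then $n\le2a+2b\log 2b$.

### Appendix A.1. Proof of Lemma 1

Every sum of the stated form satisfies $M\le\langle f,g\rangle\le B\|g\|$. Squaring gives (b).

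For (a), start from $g=0$ and add $yK(x,\cdot)$ whenever a point of $A$ has $yg(x)<1$. Each step increases $\|g\|^2$ by at most $3$. Thus $M^2\le3B^2M$ throughout, and the process stops. □

### Appendix A.2. Proof of Theorem 1

We work in $V$, which we may assume is nonzero. Let $\varphi$ be a feature map of $k$. By (3), $\Phi(x)=\varphi(x)\otimes c_\cdot(x)$ is a feature map of $K$, with its second factor in $L^2(dq)$. Put $G=\sum_sy_s\Phi(x_s)$. Then $\|G\|=\|g\|$ and $g(u)=\langle G,\Phi(u)\rangle$.

Let $z_1,\dots,z_N$ be the distinct points among the $x_s$, with Voronoi cells $\Omega_l$. Let $E_l$ multiply the second factor by $\mathbf 1_{\Omega_l}$. These are orthogonal projections that sum to the identity.

The function $q\mapsto c_q(x_s)^2$ is the normal density with mean $x_s$ and covariance $I/2$. Every point of $\Omega_l$ is at least as close to $z_l$ as to $x_s$. A one-dimensional normal tail bound therefore gives
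$$\|\mathbf 1_{\Omega_l}c_\cdot(x_s)\|\le e^{-\|x_s-z_l\|^2/8}.\tag{A1}$$

Write $\mu_l=\|E_lG\|^2$ and $\beta_l(u)=\langle E_lG,\Phi(u)\rangle$. Then $\sum_l\mu_l=\|g\|^2$ and $\sum_l\beta_l(u)=g(u)$. Since $\nabla g(u)=\sum_sy_s(x_s-u)K(x_s,u)$,
$$\nabla g(u)=T\Phi(u)+\sum_l\beta_l(u)(z_l-u).\tag{A2}$$
Here $T=\sum_lT_l$, and $T_l=\sum_sy_s(x_s-z_l)\otimes E_l\Phi(x_s)$ is regarded as an operator from the feature space to $V$.

**Step 1: the first term of (A2).** Put $\Sigma_1=TT^*$. Then
$$\langle T\Phi(u),v\rangle^2\le v^T\Sigma_1v,\qquad\operatorname{tr}\Sigma_1=\sum_l\|T_l\|_{\mathrm{HS}}^2.$$
Expand $k$ in its Taylor features [20] about $z_l$, and set
$$W_{l,i}=\sum_sy_s\frac{e^{-\|x_s-z_l\|^2/4}}{\sqrt{2^i\,i!}}\,(x_s-z_l)^{\otimes i}\otimes\mathbf 1_{\Omega_l}c_\cdot(x_s).$$
The extra factor $x_s-z_l$ in $T_l$ raises the tensor degree by one. Hence
$$\mu_l=\sum_i\|W_{l,i}\|^2,\qquad\|T_l\|_{\mathrm{HS}}^2=2\sum_ii\,\|W_{l,i}\|^2.$$
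By the triangle inequality and (A1),
$$\Big(\sum_i(3/2)^i\|W_{l,i}\|^2\Big)^{1/2}\le\sum_se^{\|x_s-z_l\|^2/8}\,\|\mathbf 1_{\Omega_l}c_\cdot(x_s)\|\le M.$$
Define $i_0$ by $(3/2)^{i_0}=M^3$. Since $t\le(3/2)^t$ for all real $t$, we have $i\le i_0+(3/2)^{i-i_0}$. Summing over $i$ and the at most $M$ cells yields
$$\operatorname{tr}\Sigma_1\le2i_0\|g\|^2+2\le15\|g\|^2\log M+2.$$

**Step 2: a covering of the centres.** Put $R=10\sqrt{\log 2M}$, and define
$$D_l=\{l':\|z_{l'}-z_l\|\le2R\},\qquad m_l=\sum_{l'\in D_l}\mu_{l'}.$$
As in Vitali's covering lemma, inspect the indices in order of decreasing $m_l$. Keep an index if its set $D_l$ is disjoint from all sets already kept. The kept indices $l_1,l_2,\dots$ satisfy $\sum_im_{l_i}\le\|g\|^2$.

For every $l$ there is a kept index $l_i$ with $m_{l_i}\ge m_l$ and $\|z_l-z_{l_i}\|\le4R$. Write $z_l^*$ for this $z_{l_i}$. Apply Gram–Schmidt to $z_{l_1},z_{l_2},\dots$ to obtain $b_1,b_2,\dots$, with $b_i=0$ for a dependent vector. Define
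$$\Sigma_2=\sum_l\mu_l(z_l-z_l^*)(z_l-z_l^*)^T,\qquad\Sigma_3=100R^2\sum_im_{l_i}b_ib_i^T.$$
Their traces sum to at most $116R^2\|g\|^2$.

**Step 3: the second term of (A2).** Fix $u$. Let $J=\{l:\|z_l-u\|\le R\}$ and $\mu(J)=\sum_{l\in J}\mu_l$. Take $\bar z=z_{l}^*$ for some $l\in J$, or $\bar z=u$ if $J$ is empty. Then $\|\bar z-u\|\le5R=\kappa$, and the second term equals
$$g(u)(\bar z-u)+\sum_{l\notin J}\beta_l(z_l-\bar z)+\sum_{l\in J}\beta_l(z_l-z_l^*)+\sum_{l\in J}\beta_l(z_l^*-\bar z).\tag{A3}$$
The first vector accounts for the last term of (4).

By (A1) and the inequality $a^2/4+b^2/8\ge(a+b)^2/12$,
$$|\beta_l|\le\sum_sk(x_s,u)e^{-\|x_s-z_l\|^2/8}\le Me^{-\|u-z_l\|^2/12}.$$
So the second vector in (A3) has length at most $6M^2\sup_{t\ge R}te^{-t^2/12}\le1$.

We also have $|\beta_l|\le\sqrt{\mu_l}\,\|E_l\Phi(u)\|$ and $\sum_l\|E_l\Phi(u)\|^2=1$. By Cauchy–Schwarz, the squared inner product of the third vector with $v$ is at most $v^T\Sigma_2v$. The same inequality gives $\sum_{l\in J}|\beta_l|\le\sqrt{\mu(J)}$, so the fourth vector has length at most $10R\sqrt{\mu(J)}$.

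For each $l\in J$ we have $J\subset D_l$, and thus $m_l\ge\mu(J)$. Because the $m_{l_i}$ are nonincreasing, the fourth vector lies in the span of those $b_i$ with $m_{l_i}\ge\mu(J)$. Its squared inner product with $v$ is therefore at most
$$100R^2\mu(J)\sum_{i:\,m_{l_i}\ge\mu(J)}\langle b_i,v\rangle^2\le v^T\Sigma_3v.$$
Consequently (4) holds with $\Sigma=4(\Sigma_1+\Sigma_2+\Sigma_3+I_V)$. This operator does not depend on $u$ and has the required trace. □

### Appendix A.3. Proof of Lemma 2

Put $\xi=x-Px$. Since all $x_s$ lie in $V$,
$$yg(Px)=e^{\|\xi\|^2/2}\,yg(x)\ge e^{\|\xi\|^2/2}.\tag{A4}$$
We show that $yg(\hat x)\ge1/2$ with probability at least $9/10$. This is immediate if $V=\{0\}$.

Otherwise, note that $q_j=0$ implies $\Gamma e_j=Pe_j=0$. For any fixed vector $v$ and $i=1,2$, independence gives
$$\mathbb E\|\Gamma^{1/2}(S_i-I)v\|^2\le\frac1m\sum_{j:q_j>0}\frac{\Gamma_{jj}v_j^2}{q_j}\le10^{-4}\|v\|^2.\tag{A5}$$

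We use the matrix Chernoff bound [21] in the following form. Suppose independent positive semidefinite $r\times r$ matrices have norm at most $b$, and their sum has mean $I$. Then the sum has an eigenvalue below $1/2$ with probability at most $re^{-1/(8b)}$.

The summands of $PS_1P$ have norm at most $10^{-4}\kappa^{-2}$. Hence $PS_1P\succeq P/2$ except with probability less than $1/100$. On this event,
$$\|x'-Px\|\le2\|P(S_1-I)\xi\|.$$
Since $\Gamma\succeq P$, (A5) and Markov's inequality show that the right side is at most $\|\xi\|$, except with probability $4\cdot10^{-4}$. Then $\|x-x'\|\le2\|\xi\|$.

Now $v=\hat x-Px=P(S_2-I)(x-x')$. Applying (A5) conditionally on $S_1$, we obtain
$$v^T\Gamma v\le a^2,\qquad a=\|\xi\|/8,$$
except with further probability $256\cdot10^{-4}$. The three failure probabilities sum to less than $1/10$.

On the good event, let $H(t)=yg(Px+tv)$ for $0\le t\le1$. Theorem 1 gives $|H'|\le a(1+|H|)$, and (A4) gives $H(0)\ge e^{32a^2}$. As long as $H$ stays nonnegative,
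$$1+H(t)\ge(1+e^{32a^2})e^{-a}\ge2e^{16a^2-a}\ge2e^{-1/64}>3/2.$$
By continuity $H$ never reaches zero, and $yg(\hat x)=H(1)\ge1/2$.

Finally,
$$\exp(\ell_s-\max_t\ell_t)=\frac{K(x_s,\hat x)}{\max_tK(x_t,\hat x)},$$
and the denominator is at most one. Before rounding, $y$ times the sum in (6) is thus at least $2M$. Rounding changes it by less than $M$, so $h(x)=y$. □

### Appendix A.4. Proof of Theorem 2

(a) Let $A$ be the set on which $yf(x)\ge1$. By Lemma 2 and Hoeffding's inequality, a majority of $T$ independent rules (6) fails at any given point of $A$ with probability at most $e^{-T/4}$. Choose $T$ odd and of order $\log(1/\varepsilon)$, so that this is at most $\varepsilon/2$. The expected sum of the two class errors is then at most $\varepsilon$. Some realization attains this bound and reads at most $2mT$ coordinates.

(b) Use Section 4.1 with $N=\lfloor B^2/18\rfloor$, taking $B_0$ large enough that $\rho^2\ge8$. Give each block $\lceil2\rho^2\log(1/\varepsilon)\rceil$ coordinates with equal weights, and set all remaining coordinates to zero.

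In class $y$, choose a block uniformly and draw its signs independently with mean $2y/\rho$. By Hoeffding's inequality, $yt(x)\ge1/\rho$ except with probability $\varepsilon$. Condition each class on this event. By (7), the resulting pair is $B$-separable. A classifier with error at most $\varepsilon$ in each conditioned class has average error at most $2\varepsilon$ in the original model.

Suppose the classifier reads $F_a$ coordinates of block $a$, and put $F=\sum_aF_a$. A test between two equally likely distributions has error at least one quarter of their squared Hellinger affinity. For a single sign, the squared affinity is $1-4/\rho^2$. Even if the block is revealed, convexity therefore gives
$$2\varepsilon\ge\frac1{4N}\sum_a(1-4/\rho^2)^{F_a}\ge\frac14\exp\Big(-\frac{8F}{N\rho^2}\Big).$$
Thus $F\ge\frac18N\log N\,\log\frac1{8\varepsilon}$, which has the stated order for $\varepsilon\le1/10$. □

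### Appendix A.5. Proof of Theorem 3

**Upper bound.** Let $\mathcal R$ be the class of all rules of the form (6) in which $M\le3B^2$ and the $\ell_s$ are arbitrary affine functions of a common set of at most $F=CB^2L$ coordinates.

Fix $M$, the coordinates and the signs $y_s$. The value of (6) at $x$ is determined by the signs of
$$\ell_s(x)-\ell_t(x)-\log\frac{i}{4M},\qquad s,t\le M,\quad1\le i\le4M.$$
On $n$ points, these are $4nM^3$ affine functions of at most $M(F+1)$ coefficients. By F1, the number $\Pi(n)$ of labellings induced by $\mathcal R$ satisfies
$$\log\Pi(n)\le CB^2L\log p+CB^4L\log(nB).\tag{A6}$$

If all labellings of the $n$ points are $B$-separable, Lemma 2 shows that each differs from a member of $\mathcal R$ in at most $n/10$ places. F2 and F3 now give $n\le C(B^2L\log p+B^4L^2)$. The other upper bound is a case of Theorem 4(b).

**Lower bound.** Take $N$ and $\rho$ as in Appendix A.4. Let $h$ be the largest odd integer at most $\rho^2/3$, and let $r=\lfloor\frac16\log_2p\rfloor$. Index the coordinates of each block by $(\alpha,\beta)\in\{\pm1\}^h\times\{\pm1\}^r$. This uses $N2^{h+r}\le B^{5/2}p^{1/6}\le p$ coordinates.

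Each block has $hr$ points, indexed by $(i,b)$ with $i\le h$ and $b\le r$. The point $(i,b)$ has sign $\alpha_i\beta_b$ at coordinate $(\alpha,\beta)$.

Given labels $y_{ib}$ in a block, draw $\alpha$ uniformly and set $\beta_b=\operatorname{sign}\sum_i\alpha_iy_{ib}$. Use the distribution of $(\alpha,\beta)$ as the squared weights of that block. By symmetry and Khintchine's inequality,
$$y_{ib}\,t(x_{ib})=\frac1h\,\mathbb E\Big|\sum_{i'=1}^h\alpha_{i'}\Big|\ge\frac1{\sqrt{3h}}\ge\frac1\rho.$$
By (7), every labelling of the $Nhr\ge cB^2L\log p$ points is $B$-separable. □

### Appendix A.6. Proof of Theorem 4

(a) Fix $n$ labelled points satisfying (2) for a product $K=\prod_jk_j$. We construct a random rule with a short description that classifies each point correctly with probability at least $3/4$. An empty product permits only constant labels, so assume there is at least one factor.

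Let $\phi_j$ be a feature map of $k_j$. Put $\Psi=\bigoplus_j\phi_j$, $\Phi=\bigotimes_j\phi_j$ and
$$D(x,z)^2=\|\Psi(x)-\Psi(z)\|^2=2\sum_j(1-k_j(x,z)).$$
Then $0\le K\le e^{-D^2/2}$. Let $R^2=2\log(2B^2)$, and choose a maximal set of sample points $z_1,\dots,z_N$ at pairwise distance greater than $R$. Call them landmarks. Every sample point is within $R$ of a landmark, and Lemma 1(b) gives $N\le2B^2$. Fix a sample point $(x,y)$.

**Step 1: finding a nearby landmark.** Take an orthonormal basis $(e_a)$ of the span of the $\Psi(z_l)$, which has dimension $r\le N$. Put $\ell_j=\sum_a\|e_{a,j}\|^2$, where $e_{a,j}$ is the $j$th component of $e_a$. Then $\sum_j\ell_j=r$, and $\|v_j\|^2\le\ell_j\|v\|^2$ for every $v$ in the span.

Draw $m_0=\lceil4N\log(20N^2)\rceil$ indices independently with probabilities $\ell_j/r$, and define the pseudometric $\hat D$ by
$$\hat D(x,z)^2=\frac1{m_0}\sum_t\frac r{\ell_{j_t}}\|\phi_{j_t}(x)-\phi_{j_t}(z)\|^2.$$
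For two landmarks, each summand has mean $D^2$ and lies in $[0,ND^2]$. Chernoff's inequality gives $\hat D\ge D/2$ on all pairs of landmarks, except with probability $1/20$.

If $z$ is a landmark within $R$ of $x$, Markov's inequality gives $\hat D(x,z)\le5R$, except with probability $1/25$. On these two events, the $\hat D$-nearest landmark $z'$ satisfies $\hat D(z,z')\le10R$. Hence
$$D(x,z')\le21R.\tag{A7}$$

**Step 2: separated clusters.** We use the exponential shifts of Miller, Peng and Xu [22]. Draw independent exponential variables $\delta_l$ with mean $1000R$, and put $s_l(u)=D(u,z_l)-\delta_l$. Let $A_l$ consist of the sample points at which $s_l$ is smaller than every other $s_{l'}$ by at least $R$. The differences $s_l-s_{l'}$ are $2$-Lipschitz, so distinct clusters are at distance at least $R$.

Condition on all shifts except $\delta_l$. By lack of memory, the probability that $s_l(x)$ is smallest by more than $42R$ is at least $e^{-0.042}$ times the probability that it is smallest. Summing over $l$ shows that such a gap exists, except with probability $1/20$. Then $x\in A_l$ and, by (A7), the same index $l$ minimizes $s_l(z')$. The rule therefore assigns $x$ to the cluster whose index minimizes $s_l(z')$.

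Except with probability $1/20$, all shifts are at most $1000R\log(20N)$. If this fails, output a constant rule. Otherwise $A_l$ lies within distance
$$R_1=R+1000R\log(20N)=O(L^{3/2})$$
of $z_l$.

Apply Lemma 1(a) in each nonempty cluster to obtain $g_l$ with $M_l$ terms. With $M=\sum_lM_l$, separation gives $\|\sum_lg_l\|^2\le3M+M^2/(2B^2)$. Thus $M\le6B^2$ by Lemma 1(b).

**Step 3: sampling within a cluster.** Fix $l$, write $z=z_l$, and identify $g_l$ with $\sum_sy_s\Phi(x_s)$. For a set $T$ of factors, let $\Pi_T$ project onto $\phi_j(z)^\perp$ in the factors $j\in T$ and onto $\phi_j(z)$ in the others. These orthogonal projections sum to the identity.

The numbers $\|\Pi_T\Phi(x)\|^2$ form the distribution of a random set that includes each $j$ independently with probability $1-k_j(x,z)^2$. For $x\in A_l$, its expected size is at most $R_1^2$. By an exponential moment bound, its size exceeds
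$$r_0=\lceil2R_1^2+\log(288B^2)\rceil=O(L^3)$$
with probability at most $1/(288B^2)$. Since $\|g_l\|^2\le18B^2$, discarding the terms with $|T|>r_0$ changes $g_l(x)$ by at most $1/4$.

Following Maurey's sampling method [23], draw $240M_l$ sets of size at most $r_0$ independently, with probabilities $\pi_T\propto\|\Pi_Tg_l\|^2$. Let $\hat g_l(x)$ be the average of $\langle\Pi_Tg_l,\Phi(x)\rangle/\pi_T$. It is unbiased for the truncated value. By Cauchy–Schwarz, each term has second moment at most $\|g_l\|^2\le3M_l$. Chebyshev's inequality gives $y\hat g_l(x)\ge1/4$, except with probability $1/20$.

Let $U$ be the union of the sampled sets $T_t$. Expanding the projections gives
$$\hat g_l(x)=Q_l(x)\prod_{j\notin U}k_j(x,z),$$
where, for real numbers $\lambda_t$ and $b_s$ that do not depend on $x$,
$$Q_l(x)=\sum_{t,s}\lambda_tb_s\prod_{j\in T_t}\big[k_j(x_s,x)-k_j(x_s,z)k_j(z,x)\big]\prod_{j\in U\setminus T_t}k_j(x_s,z)k_j(z,x).$$
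The omitted product is nonnegative, so $y\hat g_l(x)>0$ implies $yQ_l(x)>0$. The rule outputs $\operatorname{sign}Q_l(x)$. Its total failure probability is at most $4/20+1/25<1/4$.

**Step 4: counting.** At most $F=CB^2L^3$ factors are drawn, counted with multiplicity. The discrete part of the rule consists of:

- $O(B^2)$ sample points, with their cluster indices;
- the names of the drawn factors in the list of base kernels;
- the allocation of these factors to $\hat D$ and to the sets $T_t$ of each cluster.

There are at most $(nqF)^{CF}$ possibilities. Given these choices, the $n$ predictions are determined by the signs of at most $n(N^2+N)$ polynomials of degree at most two. Their $O(F)$ variables are the coefficients of $\hat D^2$, the $\lambda_t$ and the $b_s$. If every labelling is $B$-separable, F1 and F2 give $n\le CF\log(nqB)$. F3 proves (a).

(b) Fix $n$ points all of whose labellings are $B$-separable, and put $\eta=1/(2pB^2)$. For each $j$, group the values of $w$ according to the integer part of $\eta^{-1}\sum_{i,i'}k_{j,w}(x_i,x_{i'})$. Keep one value from each group. By monotonicity, this changes each kernel entry by at most $\eta$.

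We obtain $q\le p(n^2/\eta+1)$ base kernels. Every original product $K$ is entrywise within $1/(2B^2)$ of a product $K'$ from this list.

Run the process of Lemma 1(a) with $K'$. After $M$ steps, the same expansion formed with $K$ has squared norm at most $3M+M^2/(2B^2)$. By Lemma 1(b), the process stops with $M\le6B^2$. Thus every labelling is $5B$-separable by products from the list. Part (a) gives $n\le CB^2L^3\log(npB)$, and F3 completes the proof. □

### Appendix A.7. Proof of Theorem 5

The kernel
$$\psi(\|u-v\|^2)-\psi(\|u\|^2+\|v\|^2)=\int e^{-s\|u\|^2}e^{-s\|v\|^2}\big(e^{2s\langle u,v\rangle}-1\big)\,d\mu(s)$$
is positive semidefinite. Hence, for $a\in L^2(\mu)$, the function $f(u)=\int a(s)e^{-s\|u\|^2}\,d\mu(s)$ has norm at most $\|a\|_{L^2(\mu)}$ for the radial kernel, in every dimension.

If $\mu$ is not a point mass, then $1$ and $e^{-s}$ are linearly independent in $L^2(\mu)$. We can therefore choose $a$ so that $f(0)=1$ and $f=-1$ on the unit sphere. Put $B_\psi=\|a\|_{L^2(\mu)}$.

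Given labels of the unit vectors $e_1,\dots,e_p$, set $w_j=0$ for a positive label and $w_j=1$ for a negative label. Then $f(w_1x_1,\dots,w_px_p)$ satisfies (2), so the margin dimension is at least $p$.

Next, let the positive class be concentrated at $0$ and the negative class be uniform on the $e_j$. This pair is $B_\psi$-separable with unit weights. A classifier that is correct at $0$ misclassifies every $e_j$ whose coordinate it does not read. This proves the feature bound.

For the Gaussian kernel with an intercept, the same arguments apply to $6e^{-\|u\|^2/2}-5$. □

### Appendix A.8. Proof of Corollaries 1 and 2

On any finite set, the $B$-separable labellings have VC dimension at most $d$. The one-inclusion rule [16,17] is symmetric in the observations and makes at most $d$ leave-one-out errors on every such labelling. A test point of class $y$ is exchangeable with the $n_y$ training points of that class. Its error probability is therefore at most $d/(n_y+1)$. For i.i.d. labelled observations, the same argument gives $d/(n+1)$. The standard lower bound $c\min\{1,d/n\}$ uses only distributions on a shattered set [16], and all of these are $B$-separable. This proves Corollary 1.

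For Corollary 2, Section 2.1 shows that $A$ satisfies (2) for $K_w$. By Lemma 2, a vote is correct on all of $A$ with probability at least $1-ne^{-T/4}\ge1/2$. Every vote belongs to a fixed class with growth function at most $\Pi(\cdot)^T$.

By the relative deviation inequality ([24], Theorem 5.1), with probability at least $1-\delta/2$, the true error $e$ and empirical error $\hat e$ in class $y$ of every such vote satisfy
$$e\le\hat e+2\sqrt{\hat e\eta}+4\eta,\qquad\eta=\frac{T\log\Pi(2n_y)+\log(8/\delta)}{n_y}.$$
A vote that is correct on $A$ has $\hat e\le\hat e_y$. Substituting (A6) and taking a union bound over the two classes finishes the proof. □
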